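# Posterior Clustering of a Continuous Population Under Dirichlet and Generalised Dirichlet Mixtures of Normals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The posterior clustering produced by a normal location mixture is determined when the true mixing distribution has no atoms. The prior is the Dirichlet process or the generalised Dirichlet process of Hjort and Ongaro, with fixed parameters. The kernel is univariate with known variance, and the base measure has a density bounded away from zero and infinity on its support, a compact interval. The true mixing density lives on finitely many subintervals, is continuous and positive inside them, and vanishes at most polynomially at their ends. It is shown that almost all of the $n$ observations fall into $(1+o(1))\log n/(2\log\log n)$ large clusters. Their centres follow the equilibrium distribution of the true support, the arcsine law for an interval, and most of them have the spacings and weights of Gaussian quadrature. None of these limits depends on the prior parameters. The two priors differ in the remaining small clusters, which are a vanishing proportion of all clusters under the generalised process and number $(a+o(1))\log n$ under the Dirichlet process with strength $a$.

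## 1. Background and introduction

The Dirichlet process is the usual second stage prior in hierarchical clustering models, although it strongly favours clusters of unequal sizes ([14], [10]). Hjort and Ongaro [7] proposed a generalised Dirichlet process (GDP) with one parameter, $\lambda$, for the number of clusters and another, $\tau$, for their balance. Priors of this kind are now widely used as mixtures of finite mixtures ([13], [1]). The analysis of clustering in [7] concerns the prior. We ask what determines the number, the sizes and the positions of the clusters once the data have been seen.

We first fix the model. Let

$$X_i\mid\theta_i\sim N(\theta_i,1),\qquad \theta_i\mid P\sim P,\qquad P=\sum_l\beta_l\delta_{\xi_l}, \tag{1.1}$$

with the usual conditional independences, the $\xi_l$ being i.i.d. from $P_0$ and independent of the weights. In the *finite case* there are $M$ atoms, where $M$ has distribution $p$, and given $M$ the weights are $\mathrm{Dir}_M(\tau,\dots,\tau)$. The GDP takes $M$ to be Poisson $(\lambda)$, conditioned to be positive. Letting $\lambda\to\infty$ with $\lambda\tau=a$ gives the Dirichlet process with parameter $aP_0$, which we call the *Dirichlet case*. Ties among $\theta_1,\dots,\theta_n$ define the clusters, and $K_n$ is their number.

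Much is known when the data come from a finite mixture. The posterior of $M$ is then consistent ([6]), while under the Dirichlet process that of $K_n$ is not ([12]). Ascolani [2] has recently shown that the Dirichlet process gives the true components nearly all the mass and, for large $a$, produces of order $\log n$ clusters. He leaves open the case of an infinite true mixture, which is the case a nonparametric prior is meant for. There the posterior of $M$ is known to diverge ([3]), and the modal partition of a normal Dirichlet mixture has been studied in [15]. We know of no earlier result that gives the exact rate of divergence, or that locates the clusters in a typical posterior draw.

We obtain both, for a true mixing density on finitely many intervals and a compactly supported $P_0$. The idea is as follows. The data fix the first $2m$ or so moments of $P$, where $m\sim\log n/(2\log\log n)$, and this requires about $m$ atoms. Additional atoms make the moments easier to match, but the Cauchy–Binet formula shows that the gain is at most exponential in the number of atoms. The Poisson structure of the prior charges a factorial price for them. So the posterior uses hardly more than the minimal number of substantial atoms, and such a measure must resemble a Gaussian quadrature rule.

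Moment matching and quadrature are established tools for normal mixtures ([4], [21]). In particular, the order $\log n/\log\log n$ of the number of atoms *needed* for accuracy $n^{-1/2}$ is known ([11]). What has to be proved here is that the posterior does not use more, and this calls for prior probabilities of order $\exp(-Cm^2\log m)$ to be compared to within a factor $e^{O(m)}$.

Section 2 states the theorem. Section 3 relates normal mixtures to orthogonal polynomials, and Section 4 compares the prior probabilities. These are carried over to the posterior in Section 5. Section 6 derives the configuration of the clusters and discusses the roles of $\lambda$ and $\tau$.

## 2. The limiting configuration of clusters

For a signed measure $\Delta$ write $f_\Delta(y)=\int\phi(y-x)\,\mathrm d\Delta(x)$, with $\phi$ the standard normal density. The prior does not depend on $n$, and we assume the following.

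(A) $P_0$ is supported on a compact interval $J$, where it has a density $p_0$ bounded away from zero and infinity.

(B) The data are i.i.d. from $f_G$. The support $D\subset J$ of $G$ is a finite union of disjoint compact intervals of positive length. The distribution $G$ has a density $g$ which is continuous in the interior of $D$. Moreover $g(x)\ge c\,r(x)^b$ there, for some $c>0$ and $b\ge0$, where $r(x)$ is the distance from $x$ to the nearest endpoint of $D$.

(C) In the finite case, $p(\ell)\ge\exp(-\ell^2)$ for all large $\ell$, and $p(\ell+1)/p(\ell)\to0$.

Every GDP satisfies (C).

The *equilibrium distribution* of $D$ is the probability measure $\nu$ on $D$ that minimises $\iint\log(1/|x-y|)\,\mathrm d\nu(x)\mathrm d\nu(y)$. The minimum is $\log(1/\kappa)$, where $\kappa$ is the capacity of $D$. The minimiser has a density $\omega$ which is positive and continuous in the interior of $D$. For $D=[-1,1]$ it is $\omega(x)=1/(\pi\sqrt{1-x^2})$.

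Call a cluster *large* if it has at least $n/\log n$ members. Let $v_1<\dots<v_{R_n}$ be the parameter values of the large clusters and $n_1,\dots,n_{R_n}$ their sizes. We say that a quantity converges *a posteriori* if the posterior probability of each neighbourhood of the limit tends to one, in probability under (B). Put

$$m_n=\frac{\log n}{2\log\log n}.$$

THEOREM. *Under (A)–(C) the following limits hold a posteriori. The first three hold in both the finite and the Dirichlet case.*

1. *$R_n/m_n\to1$, and the proportion of observations in large clusters tends to one.*

2. *The empirical distribution of $v_1,\dots,v_{R_n}$ converges weakly to the equilibrium distribution of $D$.*

3. *For each $\eta>0$, the proportion of indices $j<R_n$ for which $v_j$ is interior to $D$ and*
$$\left|\frac{n_j}{n}\,\frac{m_n\,\omega(v_j)}{g(v_j)}-1\right|<\eta,\qquad \bigl|m_n\,\omega(v_j)(v_{j+1}-v_j)-1\bigr|<\eta \tag{2.1}$$
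*tends to one.*

4. *In the finite case $M/m_n\to1$ and $K_n/m_n\to1$. In the Dirichlet case $K_n/\log n\to a$.*

*For the GDP there is moreover a constant $C$ such that, with posterior probability tending to one,*

$$\left|\frac{\log n}{2M}-\log\log n+\log\log\log n\right|\le C. \tag{2.2}$$

The proof occupies the rest of the paper. Throughout, $n$ is large, and $c,C$ denote positive constants that depend only on $G$ and the prior and may change from line to line. We translate the axis so that $G$ has mean zero, and let $L\ge1$ bound the length of $J$. Thus $0\in J\subset[-L,L]$. We write $\Delta h$ for $\int h\,\mathrm d\Delta$.

## 3. Normal mixtures and orthogonal polynomials

### 3.1. The polynomials of the true mixing distribution

Let $q_j(x)=\gamma_jx^j+\cdots$, with $\gamma_j>0$, be the orthonormal polynomials of $G$. Their zeros lie in $J$. For this and other classical facts see [17]. Put $\Psi_k(x,y)=\sum_{j<k}q_j(x)q_j(y)$ and $\Psi_k(x)=\Psi_k(x,x)$. Then

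$$1/\Psi_k(x)=\min\{Gh^2:\ \deg h<k,\ h(x)=1\}. \tag{3.1}$$

By Markov's inequality for derivatives, a polynomial of degree below $k$ exceeds half its maximal modulus over $D$ on a subinterval of length $c/k^2$. Hence $\Psi_k\le Ck^{2b+2}$ on $D$. Comparison with Lebesgue measure on the interval of length $r(x)$ centred at $x$ gives $\Psi_k(x)\le Ck/r(x)^{b+1}$. Together these yield

$$\Psi_k(x)\le Ck\,(r(x)+1/k)^{-2b-2}\qquad\text{for }x\in D. \tag{3.2}$$

In particular $\sup_D|q_j|$ grows at most polynomially in $j$.

The least supremum norm on $D$ of a monic polynomial of degree $j$ lies between $\kappa^j$ and $C\kappa^j$, the upper bound being due to Widom [20]. Since $1/\gamma_j$ is the least $L^2(G)$ norm of such a polynomial, and $|q_j|\le\gamma_jL^j$ on $J$, we get

$$c\le\gamma_j\kappa^j\le C(j+1)^C\qquad\text{and}\qquad\sup_J\Psi_k\le C^k. \tag{3.3}$$

Thus $\gamma_j^{1/j}\to1/\kappa$, which says that $G$ is a regular measure. For a regular measure on a finite union of intervals, with a density that is positive and continuous in the interior, Simon [16] and Totik [18] proved that

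$$\frac{\Psi_k(x)}{k}\to\frac{\omega(x)}{g(x)}\qquad\text{and}\qquad\frac{\Psi_k\bigl(x,\,x+s/(k\omega(x))\bigr)}{\Psi_k(x)}\to\frac{\sin\pi s}{\pi s}. \tag{3.4}$$

The convergence is uniform for bounded $s$ and for $x$ in compact subsets of the interior of $D$.

### 3.2. The moments determined by the data

Define the Hilbert norm $\|\Delta\|^2=\int f_\Delta^2/f_G$. Jensen's inequality gives $f_G\ge e^{-L^2/2}\phi$. The Hermite expansion $f_\Delta=\phi\sum_\ell\mathrm{He}_\ell\,\Delta(x^\ell)/\ell!$ therefore shows that

$$\|\Delta\|^2\le C\sum_{\ell\ge0}\{\Delta(x^\ell)\}^2/\ell!. \tag{3.5}$$

The first lemma makes $\|P-G\|$ comparable with the Hellinger distance $d_H(f_P,f_G)$. Comparisons of this kind are due to Jia, Polyanskiy and Wu [8], and we include a short proof.

LEMMA 1. *If $f$ and $\tilde f$ are normal mixtures with mixing distributions on $J$, then $\int(f-\tilde f)^2/\tilde f\le C\,d_H^2(f,\tilde f)$.*

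PROOF. The derivative of $s=\log(f/\tilde f)$ is a difference of two posterior means, so $|s'|\le L$. The integral equals $\int(e^s-1)^2\tilde f$ and is bounded by a constant. We may therefore suppose $d_H$ so small that $s<1$ on $[-5L,5L]$. The set $\{s\le1\}$ contributes at most $Cd_H^2$.

Let $y_0$ be the first point beyond $5L$ at which $s=1$, if there is one. As $(\log\tilde f)'\le-3L$ beyond $4L$, we have $\int_{y_0}^\infty e^{2s}\tilde f\le C\tilde f(y_0)$. On $[y_0-1/(2L),y_0]$ we have $s\ge1/2$ and $\tilde f\ge\tilde f(y_0)$, so $\tilde f(y_0)\le Cd_H^2$. The left tail is treated in the same way. $\square$

Put $\sigma_j=\kappa^j/\sqrt{j!}$ and let $m$ be the least integer with $\sigma_{2m}\le n^{-1/2}$. Stirling's formula gives

$$\log n=2m\log m+O(m),\qquad\text{so that}\qquad m\sim m_n. \tag{3.6}$$

Let

$$w=\bigl\lceil\sqrt{m/\log m}\,\bigr\rceil,\qquad m_\pm=m\pm w,\qquad\varepsilon=\sqrt{m/n}.$$

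The width $w$ is chosen so that $m^{w^2}=e^{O(m)}$, while $e^{C\sqrt m}$, $C^w$ and $m^C$ are all $m^{o(w)}$. Note also that

$$\sigma_{2m_\pm}=n^{-1/2}\,m^{\mp w(1+o(1))}. \tag{3.7}$$

LEMMA 2. *Let $\Delta$ be a finite signed measure on $J$, and put $\rho(\Delta)=\int q_{m_--1}^2\,\mathrm d|\Delta|$.*

1. *We have $|\Delta q_j|\le m^{-w/2}\sqrt n\,\|\Delta\|$ for $j\le2m_-$, and $|\Delta q_j|\le m^{2w}\sqrt n\,\|\Delta\|$ for $j\le2m_+$.*

2. *If $\Delta$ annihilates the polynomials of degree below $2m_+$, then $\sqrt n\,\|\Delta\|\le m^{-w/2}\rho(\Delta)$. If it annihilates those of degree below $2m_-$, then $\sqrt n\,\|\Delta\|\le m^{2w}\rho(\Delta)$.*

PROOF. Let $T(y)=\mathrm E\,q_j(y+\mathrm iY)$ with $Y$ standard normal. For every $x$, Taylor's formula gives $T(y)=\sum_\ell q_j^{(\ell)}(x)\mathrm{He}_\ell(y-x)/\ell!$. Under $N(x,1)$, therefore, $T$ has mean $q_j(x)$ and second moment $\sum_\ell q_j^{(\ell)}(x)^2/\ell!$. On $J$ we have $|q_j^{(j-i)}|\le\gamma_jL^ij!/i!$, so the second moment is at most

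$$\gamma_j^2\,j!\sum_i(jL^2)^i/(i!)^2\le\gamma_j^2\,j!\,e^{2L\sqrt j}.$$

By Cauchy–Schwarz and (3.3),

$$|\Delta q_j|=\Bigl|\int Tf_\Delta\Bigr|\le m^{o(w)}\|\Delta\|/\sigma_j\qquad\text{for }j\le2m_+.$$

The sequence $\sigma_j$ is unimodal and starts at one, so part 1 follows from (3.7).

For part 2 let $k$ be $2m_+$ or $2m_-$, respectively. Interpolate $x^\ell$, $\ell\ge k$, at the $k$ zeros of $q_{m_--1}(x)^2x^{k-2m_-+2}$, counted with multiplicity. The remainder formula gives

$$|\Delta(x^\ell)|\le\binom\ell kL^{\ell-k}\cdot L^{k-2m_-+2}\,\gamma_{m_--1}^{-2}\,\rho(\Delta).$$

Using $\binom{k+i}i=\sum_l\binom kl\binom il$, we also have

$$\sum_{i\ge0}\binom{k+i}k^2\frac{L^{2i}}{(k+i)!}=\frac{e^{L^2}}{k!}\sum_l\binom kl\frac{L^{2l}}{l!}\le\frac{e^{L^2+2L\sqrt k}}{k!}.$$

Hence (3.5) and (3.3) give $\|\Delta\|\le m^{o(w)}\sigma_k\,\rho(\Delta)$, and (3.7) applies again. $\square$

### 3.3. Volumes in moment space

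Let $B_j$ be the set of probability measures $P$ on $J$ with $\|P-G\|\le j\varepsilon$. We call $Sq_1,Sq_2,\dots$ the *coordinates* of a measure $S$. For a finite vector $u$ put $h_u=\sum_{i\ge1}u_iq_i$. The signed measure $h_uG$ has total mass zero and coordinates $u$, followed by zeros. Introduce also the Gram matrix

$$A_k(S)=\bigl(S(q_iq_l)\bigr)_{0\le i,l<k},\qquad A(S)=A_{m_-}(S).$$

If $P\in B_m$, Lemma 2 bounds its first $2m_--1$ coordinates $u$ by $m^{-w/3}$. Then $|h_u|\le m^{-2}$ on $D$ by (3.2), and $P$ agrees with $(1+h_u)G$ on polynomials of degree below $2m_-$. It follows that

$$\text{for }P\in B_m,\text{ all eigenvalues of }A(P)\text{ lie within }m^{-2}\text{ of }1. \tag{3.8}$$

All volumes will be compared with the volume $|V|$ of the ellipsoid

$$V=\{u\in\mathbb R^{2m_--1}:\ \|h_uG\|\le\varepsilon\}.$$

Since $\|hG\|^2\le Gh^2$, the set $V$ contains the Euclidean ball of radius $\varepsilon$. Thus $\log|V|\ge-Cm^2\log m$.

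LEMMA 3.

1. *The set $W=\frac14V\times[0,m^{-3w}]^{4w}\subset\mathbb R^{2m_+-1}$ has volume at least $e^{-Cm}|V|$. Each $u\in W$ satisfies $\|h_uG\|\le\varepsilon/2$ and $\sup_D|h_u|\le1/4$.*

2. *For $1\le j\le m$, the first $2m_--1$ coordinates of the members of $B_j$ lie in a set of volume at most $e^{Cm}j^{2m}|V|$.*

PROOF. Write $u\in\mathbb R^{2m_+-1}$ as $u'+u''$, where $u''$ carries the last $4w$ entries. Suppose these are at most $m^{-3w}$ in modulus. Then $\sup_D|h_{u''}|\le m^{-3w+C}$, and $h_{u''}G$ annihilates the polynomials of degree below $2m_-$. Lemma 2 gives

$$\|h_{u''}G\|\le\varepsilon/4. \tag{3.9}$$

The entries of a vector in $V$ are at most $m^{-w/3}$, again by Lemma 2. Part 1 follows, since $m^{w^2}=e^{O(m)}$.

For $P\in B_j$, the coordinates numbered $2m_-,\dots,2m_+-1$ are bounded by $m^{3w}$. Divide their range into $e^{O(m)}$ cubes of side $m^{-3w}$. Let $P,P'\in B_j$ belong to the same cube, and let $u$ consist of the first $2m_+-1$ coordinates of $P-P'$. Then $|h_u|\le1$ on $D$. The measure $P-P'-h_uG$ annihilates the polynomials of degree below $2m_+$, and it has $\rho\le5$ by (3.8). Its norm is thus at most $\varepsilon$. With (3.9) this gives $\|h_{u'}G\|\le4j\varepsilon$. Each cube therefore contributes a subset of a translate of $4jV$. $\square$

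## 4. Prior probabilities near the true distribution

### 4.1. From atoms to moments

Consider the measures $S=\sum_{i=1}^k\beta_i\delta_{\xi_i}$ with $\xi_1<\dots<\xi_k$, positive weights and a fixed total mass. On this set define

$$\mathrm d\mu_k=\frac{\mathrm d\xi_1\cdots\mathrm d\xi_k\;\mathrm d\beta_1\cdots\mathrm d\beta_{k-1}}{\beta_1\cdots\beta_k}.$$

The next lemma restates a classical Jacobian from the theory of moment spaces ([9]).

LEMMA 4. *The map from $S$ to its first $2k-1$ coordinates $u$ is injective, and*

$$\mathrm d\mu_k=\frac{\Lambda_k\,\mathrm du}{\{\det A_k(S)\}^2},\qquad\text{where}\quad\Lambda_k=\prod_{j<k}\gamma_j^4\Big/\prod_{j<2k}\gamma_j. \tag{4.1}$$

PROOF. A signed measure with at most $2k$ atoms is zero if its moments of orders $0,\dots,2k-1$ vanish. This gives injectivity. The Jacobian of these moments with respect to $(\beta,\xi)$ is a confluent Vandermonde determinant, of modulus $\prod_i\beta_i\prod_{i<l}(\xi_l-\xi_i)^4$. It keeps this value when the total mass is held fixed, and passing to the coordinates multiplies it by $\prod_{j<2k}\gamma_j$. It remains to note that

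$$\det A_k(S)=\prod_{j<k}\gamma_j^2\,\prod_i\beta_i\,\prod_{i<l}(\xi_l-\xi_i)^2.\qquad\square$$

We write $\Lambda=\Lambda_{m_-}$. By (3.3), $\Lambda_{k+1}/\Lambda_k=\gamma_k^4/(\gamma_{2k}\gamma_{2k+1})=(k+1)^{O(1)}$. Hence

$$\Lambda_{m_+}=e^{o(m)}\Lambda\qquad\text{and}\qquad\log\Lambda=O(m\log m). \tag{4.2}$$

The *Gauss rule* with $k$ nodes for a measure $\nu$ is the measure with $k$ atoms that agrees with $\nu$ on the polynomials of degree below $2k$.

LEMMA 5. *If $G/2\le\nu\le2G$, the Gauss rule $S$ for $\nu$ has its nodes in $J$ and satisfies*

$$\min_i\beta_i\ge C^{-k},\qquad\prod_i\beta_i\ge(Ck)^{-k},\qquad\det A_k(S)\le2^k.$$

PROOF. The nodes lie in the convex hull of $D$, with at most one in each gap. The weight $\beta_i$ is the minimum in (3.1) for $\nu$ at $\xi_i$, so $\beta_i\ge1/(2\Psi_k(\xi_i))$. The first bound follows from (3.3), and the third from $A_k(S)=A_k(\nu)$.

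For the second let $T(x)=\prod_i(x-\xi_i)$, and put $z_e=e+\mathrm i/k$ for each endpoint $e$ of $D$. Use (3.2) for the nodes in $D$ and (3.3) for the boundedly many others. This gives

$$\prod_i\Psi_k(\xi_i)\le(Ck)^k\prod_e|T(z_e)|^{-2b-2}.$$

Since $T$ is orthogonal under $\nu$ to the polynomials of lower degree,

$$T(z)\int\frac{T(x)}{z-x}\,\mathrm d\nu(x)=\int\frac{T(x)^2}{z-x}\,\mathrm d\nu(x).$$

At $z=z_e$ the left side has modulus at most $Ck|T(z_e)|(\nu T^2)^{1/2}$. The imaginary part of the right side has modulus at least $c\,\nu T^2/k$. Therefore $|T(z_e)|\ge ck^{-2}/\gamma_k\ge C^{-k}$. $\square$

### 4.2. The finite case

Let $\Pi$ denote the joint prior distribution of $P$ and $\theta_1,\dots,\theta_n$.

PROPOSITION 1. *In the finite case, for any $p$,*

$$\Pi(B_1)\ge e^{-Cm}\,p(m_+)\,m_+!\,\Lambda|V|. \tag{4.3}$$

*For $1\le j\le m$ we have $M\ge m_-$ on $B_j$, and*

$$\Pi(B_j,\ M=\ell)\le C^\ell j^{2m}\,p(\ell)\,m_-!\,\Lambda|V|. \tag{4.4}$$

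PROOF. Given $M=k$, the density of $P$ with respect to $\mu_k$ is

$$k!\,\frac{\Gamma(k\tau)}{\Gamma(\tau)^k}\prod_ip_0(\xi_i)\beta_i^\tau, \tag{4.5}$$

and $\Gamma(k\tau)=k^{k\tau}e^{O(k)}$.

For $u\in W$ let $P$ be the Gauss rule with $m_+$ nodes for $\nu=(1+h_u)G$. Its first $2m_+-1$ coordinates are $u$. As $\rho(P-\nu)\le4$, Lemma 2 gives $\|P-\nu\|\le\varepsilon/2$, and so $P\in B_1$. By Lemma 5, the density (4.5) at $P$ is at least $m_+!\,e^{-Cm}$ and $\det A_{m_+}(P)\le2^{m_+}$. Integrating (4.1) over $W$ and using (4.2) proves (4.3).

Now let $P\in B_j$ have $\ell$ atoms. By (3.8), $\det A(P)\ge1/2$, whence $\ell\ge m_-$. The Cauchy–Binet formula says that

$$\det A(P)=\sum_S\det A(S), \tag{4.6}$$

where $S$ runs over the restrictions of $P$ to $m_-$ of its atoms. There are at most $2^\ell$ terms, so some $S$ has $\det A(S)\ge2^{-\ell-1}$.

Fix the labels of these atoms and condition on the remainder $Q=P-S$, of mass $z$. The weights of $S$ are then $1-z$ times a symmetric Dirichlet vector. Since $\prod\{\beta_i/(1-z)\}\le m_-^{-m_-}$, the conditional density of $S$ with respect to $\mu_{m_-}$ is at most $m_-!\,e^{Cm}$. The requirement $S+Q\in B_j$ confines the coordinates of $S$ to a translate of the set in Lemma 3. By (4.1), the conditional probability of this together with the determinant bound is at most

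$$m_-!\,e^{Cm}\,4^{\ell+1}j^{2m}\Lambda|V|.$$

Summing over the choices of labels gives (4.4). $\square$

### 4.3. The Dirichlet case

There are now infinitely many atoms, and we single out those that matter for the moments. In both cases, define

$$t_i=\beta_i\Psi_{m_-}(\xi_i).$$

The contribution of atom $i$ to $A(P)$ is a rank one matrix with eigenvalue $t_i$. By (3.8),

$$t_i\le1+m^{-2}\qquad\text{and}\qquad\sum_it_i=m_-+o(1)\qquad\text{on }B_m. \tag{4.7}$$

Call an atom *visible* if $t_i>m^{-3}$. Let $N$ be the number of visible atoms and $U$ the sum of the $t_i$ over the others.

PROPOSITION 2. *In the Dirichlet case*

$$\Pi(B_1)\ge e^{-Cm}\Lambda|V|\qquad\text{and}\qquad\Pi(U>1/4)\le Ce^{-m^3/4}. \tag{4.8}$$

*For $1\le j\le m$ and $k\ge0$,*

$$\Pi(B_j,\ U\le1/4,\ N=m_-+k)\le e^{Cm}j^{2m}\,\frac{(C\log m)^k}{k!}\,\Lambda|V|, \tag{4.9}$$

*and $N\ge m_-$ on $B_j\cap\{U\le1/4\}$. For each $\eta>0$ there is $c_\eta>0$ such that*

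$$\Pi\bigl(B_j,\ U\le1/4,\ N\le2m,\ |K_n-a\log n|>\eta\log n\bigr)\le e^{Cm}j^{2m}n^{-c_\eta}\Lambda|V|. \tag{4.10}$$

PROOF. Let $Q=ZP'$, where $Z\sim\mathrm{Beta}(a,1)$ is independent of a copy $P'$ of $P$. This is the law of what remains of $P$ when the first atom of its stick-breaking representation is removed.

Apply the Mecke formula to the Gamma process and integrate out the total mass. This shows that ordered $k$-tuples of distinct atoms of $P$ have intensity

$$a^k\Bigl(1-\sum\beta_i\Bigr)^{a-1}\prod\beta_i^{-1}\mathrm d\beta_i\,P_0(\mathrm d\xi_i),$$

the remainder being $(1-\sum\beta_i)P'$ (compare [19]). Equivalently, for nonnegative $F$,

$$\mathrm E\sum_SF(S,P-S)=a^{k-1}\,\mathrm E\int F(S,Q)\prod_ip_0(\xi_i)\,\mathrm d\mu_k(S). \tag{4.11}$$

Here the sum is over restrictions of $P$ to $k$ atoms, and the integral is over measures of mass $1-Z$.

The first stick-breaking atom is a size-biased pick. Hence the $k$-tuple intensities of $Q$ are those of $P$ multiplied by $1-\sum\beta_i$. They are therefore bounded by those of a Poisson process with intensity $a\beta^{-1}\mathrm d\beta\,P_0(\mathrm d\xi)$. Under this Poisson process the values $t_i$ have intensity $a\,\mathrm dt/t$. Expanding the product $\prod\{1+(e^{m^3t_i}-1)\}$ over the invisible atoms of $Q$, and allowing a factor $e$ for the removed atom, we find

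$$\mathrm E\,e^{m^3U}\le\exp\Bigl\{1+a\int_0^1(e^t-1)\,\mathrm dt/t\Bigr\}.$$

This proves the second part of (4.8).

For the first part take $k=m_+$ in (4.11) and restrict to $Z\le e^{-C_1m}$, an event of probability $e^{-aC_1m}$. By (3.3) we can choose $C_1$ so that on this event $|Qq_i|\le e^{-m}$ for $i<2m_+$ and $\rho(Q)\le1$. We can also make $Z$ smaller than the lower bound for the weights in Lemma 5. Let $u_Q$ consist of the first $2m_+-1$ coordinates of $Q$. For $u\in W$ let $S$ be the Gauss rule with $m_+$ nodes for $(1-Z+h_{u-u_Q})G$, a measure between $G/2$ and $2G$. Then $S+Q-(1+h_u)G$ annihilates the polynomials of degree below $2m_+$ and has $\rho\le5$. Hence $S+Q\in B_1$. As $S$ consists of the $m_+$ largest atoms of $S+Q$, no measure is counted twice in (4.11). Integrating (4.1) over $u\in W$ gives the bound.

Next suppose that $P\in B_j$, $U\le1/4$ and $N=\ell$. The invisible atoms contribute a positive semidefinite matrix of trace $U$ to $A(P)$. By (3.8) the eigenvalues of the Gram matrix of the visible part are thus at least $1/2$. So $\ell\ge m_-$, and (4.6) provides a measure $S$ made of $m_-$ visible atoms with $\det A(S)\ge4^{-\ell}$. On the other hand, (4.11), (4.1) and Lemma 3 give, for any $\Phi\ge0$,

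$$\mathrm E\sum_S1\{P\in B_j,\ \det A(S)\ge4^{-\ell}\}\,\Phi(P-S)\le e^{Cm}16^\ell j^{2m}\Lambda|V|\;\mathrm E\Phi(Q). \tag{4.12}$$

To obtain (4.9), let $\ell=m_-+k$ and let $\Phi(Q)$ indicate that $Q$ has at least $k$ atoms with $m^{-3}<t_i\le2$. The Poisson bound gives $\mathrm E\Phi(Q)\le\{a\log(2m^3)\}^k/k!$.

To obtain (4.10), let $\ell=2m$. Let $\Phi(Q)$ be the probability that the number of atoms of $Q$ hit in $n$ draws from $S+Q$ differs from $a\log n$ by more than $\frac12\eta\log n$. This depends on $Q$ only. Since $m=o(\log n)$, it bounds the probability, given $P$, that $|K_n-a\log n|>\eta\log n$. When $Q=ZP'$, the number of its atoms that are hit is within one of a variable with the prior distribution of $K_n$. That variable is a sum of independent Bernoulli variables with total mean $a\log n+O(1)$. Chernoff's bound gives $\mathrm E\Phi(Q)\le n^{-c_\eta}$. $\square$

## 5. The posterior process

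Under (C), both propositions give

$$\log\Pi(B_1)\ge-Cm^2\log m. \tag{5.1}$$

The next lemma is the usual testing argument ([5], Chapter 8), arranged so that it loses only a factor $e^{O(m)}$.

LEMMA 6. *Suppose that (5.1) holds. There is a constant $C_0$ such that the posterior probability of $F_n$ tends to zero, in probability, in each of the following cases.*

1. *$F_n$ is an event concerning $P,\theta_1,\dots,\theta_n$, and $\Pi(F_n)\le e^{-C_0m}\Pi(B_1)$.*

2. *$F_n$ concerns $P$ alone, and $\Pi(F_n\cap B_j)\le j^{3m}e^{-C_0m}\Pi(B_1)$ for $1\le j\le m$.*

PROOF. The posterior probability is $I(F_n)/I$, where

$$I(F)=\int_F\prod_i\frac{\phi(X_i-\theta_i)}{f_G(X_i)}\,\mathrm d\Pi$$

and $I$ is the integral over the whole space. For $P\in B_1$, Lemma 1 gives $\int f_G^2/f_P\le1+C\varepsilon^2$. By Jensen's inequality the expectation of $\Pi(B_1)/I$ is at most $(1+C\varepsilon^2)^n\le e^{Cm}$. Hence $I\ge e^{-(C+1)m}\Pi(B_1)$ with probability tending to one. Since $I(F)$ has expectation $\Pi(F)$, case 1 follows.

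For case 2, truncate the Hermite expansion at degree $3m$. As $(3m)!=n^{3/2+o(1)}$, all the functions $f_P-f_G$ lie within $o(\varepsilon)$ of a fixed $3m$-dimensional subspace of $L^2(1/f_G)$. For $j\ge2$ the shell $B_j\setminus B_{j-1}$ can therefore be covered by $e^{Cm}$ balls of radius $j\varepsilon/8$, each meeting the shell. The mixtures in one such ball form a convex set, whose Hellinger distance from $f_G$ is at least $cj\varepsilon$ by Lemma 1.

The theorem of Le Cam and Birgé on testing against a convex set ([5], Appendix D) gives a test of $f_G$ against this ball with both error probabilities at most $e^{-cj^2m}$. Let $\psi$ be the maximum of all these tests with $j>j_0$. For $j_0$ large its level tends to zero, and $(1-\psi)I(F_n)$ has expectation at most

$$\Pi(F_n\cap B_{j_0})+\sum_{j_0<j\le m}e^{-cj^2m}\,\Pi(F_n\cap B_j)+e^{-cm^3}\le(j_0^{3m}+1)e^{-C_0m}\Pi(B_1)+e^{-cm^3}.$$

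By (5.1) this is negligible compared with the lower bound for $I$, provided $C_0$ is large. $\square$

PROPOSITION 3. *Under (A)–(C) there is a sequence $k_n=o(m)$ for which the following event has posterior probability tending to one: $P\in B_m$, $U\le1/4$, $N\le m+k_n$, and every atom $\xi_i$ occurs among $\theta_1,\dots,\theta_n$ a number of times within $n^{2/3}$ of $n\beta_i$.*

*In the finite case we may add that $m_-\le M\le m+k_n$, with $k_n=O(m/\log m)$ for the GDP. In the Dirichlet case $K_n/\log n\to a$ a posteriori.*

PROOF. The complement of $B_m$ falls under case 2 of Lemma 6. By the Dvoretzky–Kiefer–Wolfowitz inequality, applied given $P$, the statement about occurrences fails with prior probability at most $2\exp(-n^{1/3}/2)$. So case 1 applies to its failure.

In the finite case put $\zeta=\sup_{\ell\ge m}p(\ell+1)/p(\ell)$, which tends to zero. Proposition 1 gives, for $k\ge0$,

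$$\Pi(B_j,\ M\ge m_++k)\le e^{Cm}j^{2m}(C\zeta)^k\,\Pi(B_1).$$

Case 2 applies with $k=\lceil C_2m/\log(1/\zeta)\rceil$ and $C_2$ large, and we take $k_n=w+k$. For the GDP, $\zeta=\lambda/(m+1)$. The remaining claims follow from $N\le M$ and $U\le Mm^{-3}$.

In the Dirichlet case, (4.8) and case 1 dispose of $\{U>1/4\}$. Summing (4.9) over $k\ge C_2m/\log m$ and using case 2 gives $N\le m+O(m/\log m)$. Summing over all $k$ and using (4.8) gives $\Pi(B_j)\le e^{Cm}j^{2m}\Pi(B_1)$. Case 2 then shows that the posterior concentrates on $B_{j_1}$, for a sufficiently large fixed $j_1$. Finally apply case 1 to the event in (4.10) with $j=j_1$, noting that $\log n/m\to\infty$. $\square$

## 6. Properties of the clusters

The rest of the argument is deterministic.

PROOF OF THE THEOREM. Take any sequence of configurations belonging to the events of Proposition 3. By (4.7), the numbers $1+m^{-2}-t_i$ are nonnegative. Their sum over the visible atoms is

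$$N-m_-+U+o(1)\le k_n+w+1.$$

It follows that

$$N\sim m\qquad\text{and}\qquad\sum_{\text{visible}}|t_i-1|=o(m). \tag{6.1}$$

*Positions.* Let $h$ be a fixed polynomial. By (3.8), $P(hq_j^2)-G(hq_j^2)=O(m^{-2})$ when $j+\deg h<m_-$. Both terms are bounded for the boundedly many other $j<m_-$. Hence

$$\frac1m\sum_it_ih(\xi_i)=\frac1m\int h\,\Psi_{m_-}\,\mathrm dG+o(1)\to\int h\,\omega\,\mathrm dx.$$

The limit follows from (3.4) and Scheffé's lemma, since $\Psi_kg/k$ is a probability density. By (6.1) and $U\le1/4$, the empirical distribution of the visible atoms converges weakly to the equilibrium distribution.

*Sizes.* The atom of a large cluster has $t_i\ge\beta_i\ge1/(2\log n)$, so it is visible. Conversely, let $D'$ be a finite union of compact intervals interior to $D$. For the atoms in $D'$, (3.4) gives uniformly

$$\beta_i=(1+o(1))\,t_i\,\frac{g(\xi_i)}{m\,\omega(\xi_i)}. \tag{6.2}$$

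Those with $t_i\ge1/2$ thus carry clusters of size $(1+o(1))n\beta_i$. This is at least a constant times $n/m$, so these clusters are large.

The equilibrium mass of $D'$ can be taken arbitrarily close to one. Hence all but $o(m)$ of the visible atoms carry large clusters. This proves $R_n\sim m$ and part 2, and together with (6.1) it proves the first half of (2.1). Summing (6.2) shows that the large clusters in $D'$ hold a proportion $G(D')+o(1)$ of the observations. Part 1 follows on letting $D'$ increase.

*Spacings.* Put $s_j=m\int_{v_j}^{v_{j+1}}\omega\,\mathrm dx$, so that $\sum_js_j\le m$. Fix $0<\eta<1$ and suppose that $v_j\in D'$ and $s_j\le1-\eta$. Consider the vectors $(q_l(v_j))_{l<m_-}$ and $(q_l(v_{j+1}))_{l<m_-}$. By (3.4), the cosine of the angle between them is at least some $c'>0$ that depends only on $\eta$.

Let $t$ and $t'$ be the values of $t_i$ for these two atoms. Their joint contribution to $A(P)$ has an eigenvalue of at least $(t+t')/2+c'\sqrt{tt'}$, and by (3.8) this is at most $1+m^{-2}$. So $\min(t,t')$ is bounded away from one. By (6.1) this can happen for only $o(m)$ indices $j$.

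Letting $D'$ increase, we see that for every $\eta$ all but $o(m)$ of the $s_j$ exceed $1-\eta$. There are $m(1+o(1))$ of them and their sum is at most $m$. Hence, for every $\eta$, all but $o(m)$ of them are within $\eta$ of one. Continuity of $\omega$ gives the second half of (2.1).

Part 4 follows from Proposition 3, using $R_n\le K_n\le M$ in the finite case. For the GDP we have $M=m(1+O(1/\log m))$, and (3.6) turns this into (2.2). $\square$

Parts 1–3 immediately give the limiting balance of the clustering.

COROLLARY. *Under (A)–(C), the empirical distribution of the relative sizes $R_nn_j/n$ of the large clusters converges weakly, a posteriori, to the law of $g(\xi)/\omega(\xi)$, where $\xi$ has density $\omega$. The proportion of large clusters lying in a given interval of $D$ converges a posteriori to the equilibrium mass of that interval.*

REMARK 1. For a uniform population on $[-1,1]$, the clusters crowd towards the endpoints and their sizes are proportional to $\sqrt{1-x^2}$. If $D=[-2,-1]\cup[1,2]$, each interval receives half of the large clusters, even when one of them holds 99% of the population. The limiting law of the relative sizes is degenerate exactly when $g=\omega$.

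REMARK 2. Some tail condition on $M$ is necessary. Take $P_0=G$, with (A) and (B) in force, and $p(\ell)\propto\ell^{-2}$. The variance calculation in Proposition 1 of [7] gives $\mathrm E(\|P-G\|^2\mid M)\le C/M$. Restricting to $M\ge n$ shows that $\Pi(B_1)\ge c/n$. On the other hand, for any fixed $d$, (4.4) and (4.2) give

$$\Pi(B_j,\ M\le dm)\le n^Cj^{2m}|V|.$$

By Lemma 2 and its proof, each fixed entry of a vector in $V$ is $O(\varepsilon)$, and all entries are uniformly $o(1)$. So $|V|$ is smaller than any power of $1/n$. Lemma 6 now yields $M/m_n\to\infty$ a posteriori.

REMARK 3. The theorem does not identify the lower order terms in which the prior parameters may appear. Its limits are approached on an iterated logarithmic scale and should not be read as numerical approximations. Unbounded base measures, unknown variances and multivariate kernels are not covered.

We return finally to the two parameters of the GDP. A priori, $\lambda$ governs the number of clusters and $\tau$ their balance. For the continuous populations considered here, the posterior forgets both to first order. The number is set by the sample size, the positions by the support of $G$, and the balance by $g/\omega$. The preference of the Dirichlet process for unequal sizes likewise disappears among the large clusters.

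That preference survives in the small ones. Under the Dirichlet process they outnumber the large clusters by a factor asymptotic to $2a\log\log n$, whereas under every GDP they are a vanishing proportion of all clusters. In this setting, their removal is the lasting gain from the generalisation.
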